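\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem*{thmuniversal}{Theorem~\ref{thm:universal}}
\newtheorem*{thmconverse}{Theorem~\ref{thm:converse}}
\newtheorem*{thmomega}{Theorem~\ref{thm:omega}}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\wid}{width}
\newcommand{\Shae}{\Sh^{\mathrm{ae}}}

\begin{document}

\title[Shallow thresholds of ReLU neural networks]{On shallow thresholds of ReLU neural networks: a universality theorem in dimension at least three}
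\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $G:\R^n\to\R$ be a ReLU neural network with rational parameters. Call a threshold $t$ \emph{shallow} if $G^{-1}((-\infty,t))$ and $G^{-1}((t,\infty))$ are the decision regions, in all of $\R^n$, of some ReLU network with one hidden layer. For $n\ge3$ we determine, up to sets of algebraic numbers, which subsets of $(0,1)$ occur as the set of shallow thresholds in that interval. They are the unions of computably enumerable families of rational open intervals. Every such union is realized exactly by a network with two hidden layers, whether or not misclassification of a null set is permitted. In particular, there is a single network on $\R^3$ for which a threshold in $(0,1)$ is shallow exactly when it is smaller than Chaitin's constant. For this network, shallowness of a rational transversal threshold is undecidable, and the width needed at a random shallow threshold in $(0,1)$ has a tail that decays more slowly than every computable rate.
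\end{abstract}

\maketitle

\section{Introduction}

A binary classifier is judged by the way it divides its input space. If $G:\R^n\to\R$ is a feedforward ReLU neural network and $t\in\R$ is a threshold, this division consists of two decision regions and a decision boundary:
\begin{align*}
N_G(t)&:=G^{-1}((-\infty,t)),\\
B_G(t)&:=G^{-1}(\{t\}),\\
Y_G(t)&:=G^{-1}((t,\infty)).
\end{align*}
Grigsby and Lindsey \cite{GL} set out to understand how the architecture of a network restricts the geometry and topology of these sets. They introduced \emph{transversal} thresholds, the piecewise linear counterpart of regular values, and showed that only finitely many thresholds fail to be transversal. They then proved that, at a transversal threshold, one hidden layer of dimension $n+1$ allows each decision region at most one bounded component.

Here we remove the bound on the width and ask for the regions themselves: \emph{At which thresholds can the decision regions of a given network be reproduced with one hidden layer?}

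One might expect a simple answer. It is easy to tell whether the \emph{function} $G$ can be computed with one hidden layer, since the neurons can be read off from the locus where $G$ bends. The \emph{topology} of the decision regions also depends simply on $t$: the homotopy types of the sublevel and superlevel sets are constant along an interval of transversal thresholds \cite[Thm.~1]{GLM}. We show that, in dimension three and above, the answer can be essentially as complicated as its logical form allows.

Write $\wid_G(t)$ for the least $m$ such that some ReLU network $f$ with one hidden layer of dimension $m$, and arbitrary real parameters, satisfies
\[
N_f(0)=N_G(t)\qquad\text{and}\qquad Y_f(0)=Y_G(t).
\]
Put $\wid_G(t)=\infty$ if there is no such $f$. The set of \emph{shallow thresholds} of $G$ is $\Sh(G):=\{t:\wid_G(t)<\infty\}$. Define $\Shae(G)\supseteq\Sh(G)$ by requiring the two equalities only up to Lebesgue null sets. Equivalently, $f$ should misclassify a Gaussian input with probability zero. Recall that a subset of $\R$ is \emph{effectively open} if it is the union of a computably enumerable family of open intervals with rational endpoints.

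\begin{theorem}\label{thm:universal}
Let $n\ge3$ and let $U\subseteq(0,1)$ be effectively open. There is a ReLU neural network $G:\R^n\to\R$ with two hidden layers and rational parameters such that
\[
\Sh(G)\cap(0,1)=\Shae(G)\cap(0,1)=U.
\]
\end{theorem}

Quantifier elimination supplies a converse, so this describes all the possibilities up to a countable set:

\begin{theorem}\label{thm:converse}
For every ReLU neural network $G$ with rational parameters, each of $\Sh(G)$ and $\Shae(G)$ is the union of an effectively open set and a set of algebraic numbers.
\end{theorem}

For example, the shallow thresholds can be dense in $(0,1)$ and have arbitrarily small measure there. Our main application uses Chaitin's constant $\Omega\in(0,1)$, the halting probability of a universal prefix-free machine \cite{Chaitin}.

\begin{theorem}\label{thm:omega}
There is a ReLU neural network $G:\R^3\to\R$ with two hidden layers and rational parameters that has the following properties.
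\begin{enumerate}
\item A threshold $t\in(0,1)$ is shallow if and only if $t<\Omega$. All thresholds near $\Omega$ are transversal.
\item No algorithm decides whether a rational transversal threshold is shallow. No computable function $\mathbb{Q}\to\mathbb{N}$ bounds $\wid_G$ on the rational shallow thresholds.
\item If $\epsilon_m$ is a computable nonincreasing sequence of positive rationals tending to $0$, then for all large $m$ the set $\{t\in(0,1): m<\wid_G(t)<\infty\}$ has Lebesgue measure greater than $\epsilon_m$.
\end{enumerate}
\end{theorem}

Thus no effective criterion recognizes the decision regions of one-hidden-layer networks on $\R^3$, even at transversal thresholds. Part (3) shows that the large widths are not confined to a null set of thresholds.

The problem of recognizing such regions goes back at least to Gibson and Cowan \cite{GC}, for networks of threshold units. In that setting Brightwell, Kenyon and Paugam-Moisy \cite{BKP} found a nonlocal obstruction, and Mayoraz \cite{Mayoraz} proved that recognition is intractable. The closest work we know for ReLU networks is that of Schicho, Tewari and Warren \cite{STW}, who characterize the planar cones that occur and suggest that a general characterization may be hard. The known depth separations for approximation, such as \cite{ES,Telgarsky,Safran}, give exponential lower bounds on width. For exact representation, two hidden layers suffice in every dimension \cite{BHRSY}, so one hidden layer is the only depth at which our question arises. Undecidability is familiar for networks that are iterated \cite{SS,BCW}; ours are evaluated once.

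The proof has two parts. We first encode a Turing machine in a finite system of linear inequalities among dilates of unknown functions of one variable. This part adapts standard devices: computation tableaux, the coding of integers by prime powers \cite{Minsky}, and the translation of Horn clauses into linear inequalities \cite{DLR}. We then design decision regions which force any one-hidden-layer network realizing them to be, on a certain plane, a sum of ridge functions supported in prescribed thin strips. Where the strips cross, the sign of this sum expresses the inequalities.

Our decision regions are unbounded, and the proof uses this. The parameters of $G$ are special, and we make no claim about generic parameters, about approximate classification, or about $n=2$.

Section~\ref{sec:shallow} collects elementary facts and may be skimmed. Section~\ref{sec:systems} contains all of the simulation, and only Definition~\ref{def:system} and Proposition~\ref{prop:system} are used afterwards. Sections~\ref{sec:config} and~\ref{sec:network} contain the geometry. The three theorems are proved in Section~\ref{sec:apps}.

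\section{Shallow functions and their creases}\label{sec:shallow}

A function is \emph{PL} if it is continuous and affine on the cells of a \emph{finite} polyhedral decomposition of its domain. It is \emph{rational} if the cells and affine pieces are defined over $\mathbb{Q}$. Besides $\sigma(r):=\max\{0,r\}$, we use a tent, a trapezoid and a clamp:
\[
\Delta(r):=\sigma(1-|r|),\qquad \theta(r):=\min\{1,2\Delta(r)\},\qquad c(r):=\max\{-1,\min\{1,r\}\}.
\]

\begin{definition}
A function $f:\R^n\to\R$ is \emph{shallow} if it is computed by a ReLU network with one hidden layer. Equivalently, $f=\ell_0+\sum_{j=1}^k a_j|\ell_j|$, where the $\ell_j$ are affine, the $a_j$ are nonzero, and the sets $\{\ell_j=0\}$, $j\ge1$, are distinct hyperplanes. These hyperplanes are the \emph{creases} of $f$.
\end{definition}

Shallow functions form a vector space, remain shallow when precomposed with affine maps, and include $g\circ\ell$ for every PL function $g:\R\to\R$ and affine function $\ell$. The parity argument in part (3) below is well known (cf.\ \cite{STW}).

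\begin{lemma}\label{lem:basic}
Let $f$ be shallow.
\begin{enumerate}
\item No crease of $f$ meets an open set on which $f$ vanishes.
\end{enumerate}
Suppose also that $\Phi$ is continuous and $\sgn f=\sgn\Phi$ almost everywhere.
\begin{enumerate}\setcounter{enumi}{1}
\item $f\ge0$ on the closure of $\{\Phi>0\}$, and $f\le0$ on the closure of $\{\Phi<0\}$.
\item If $\Phi$ vanishes at $p$, is affine near $p$, and has nonzero derivative in the direction $v$, then $f$ is not constant on any segment centered at $p$ with direction $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $f$ is not differentiable at a point lying on exactly one crease, and such points are dense in each crease. This gives (1). Part (2) follows from continuity.

For (3), each term of $f$ is either affine near $p$ or even about $p$. Hence $f(p+w)-f(p-w)=l(w)$ for small $w$, where $l$ is linear. Now $l$ is positive almost everywhere on the open half-space $\{w:d\Phi_p(w)>0\}$, so it is positive on all of it. Therefore $l(v)\ne0$.
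\end{proof}

We will specify $G$ through its family of decision regions.

\begin{lemma}\label{lem:implicit}
Let $\Theta:\R^3\times\R\to\R$ be a rational PL function, strictly decreasing in its last variable. There is a ReLU network $G:\R^3\to\R$ with two hidden layers and rational parameters such that $\sgn(G(p)-t)=\sgn\Theta(p,t)$ for all $p,t$.
\end{lemma}

\begin{proof}
Each of the finitely many affine pieces of $\Theta$ has a negative coefficient of $t$. So $\Theta(p,\cdot)$ has a unique zero $G(p)$, and $G$ is a rational PL function. A PL function on $\R^n$ is a linear combination of maxima of at most $n+1$ of its affine pieces \cite{KMPS}. Here the coefficients can be taken rational, since they solve a rational linear system. Finally, a maximum of four rational affine functions is computed by two hidden layers with rational parameters.
\end{proof}

\section{Systems of dilation inequalities}\label{sec:systems}

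Throughout, $t\in(0,1)$ is a parameter and $\xi:=(1+t)/2$.

\begin{definition}\label{def:system}
A \emph{system} consists of finitely many unknown functions $v_j:\R\to\R$ and finitely many constraints of the form
\begin{equation}\label{eq:constraint}
\sum_{k=1}^r\varepsilon_k\,v_{j_k}(\lambda_ks)+\gamma s>0\qquad\text{for all }s\in I.
\end{equation}
Here $r\ge1$, $\varepsilon_k=\pm1$, the numbers $\lambda_k>0$ and $\gamma$ are rational, and $I\subseteq[0,1]$ is either a closed interval with rational endpoints or the singleton $\{\xi\}$.

A \emph{tame solution at $t$} consists of PL functions satisfying the constraints, with absolute values and Lipschitz constants at most $2$. A \emph{weak solution at $t$} consists of arbitrary PL functions satisfying the constraints with $\ge$ in place of $>$.
\end{definition}

Terms may be repeated, so integer coefficients are allowed. The goal of this section is the following statement.

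\begin{proposition}\label{prop:system}
For every effectively open $U\subseteq(0,1)$ there is a system that has a tame solution at each $t\in U$ and no weak solution at any $t\in(0,1)\setminus U$.
\end{proposition}

\subsection{Horn programs}
A \emph{program} consists of finitely many predicate symbols, finitely many \emph{seeds} $P(\lambda\xi)$, and finitely many \emph{rules}
\[
P_1(\lambda_1s),\dots,P_r(\lambda_rs)\ \Rightarrow\ P_0(\lambda_0s)\qquad(s\in I).
\]
Here $1\le r\le4$, the multipliers are positive rationals, and $I\subseteq[0,1]$ is a closed rational interval. For given $t$, the \emph{facts} form the smallest set of expressions $P(x)$ that contains the seeds and is closed under the rules. Every fact has $x>0$.

We say that the program \emph{terminates} at $t$ if there are finitely many facts and they can be listed so that, in every instance of a rule whose premises are facts, the conclusion comes after the premises.

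The system of a program has an unknown $v_P$ for each predicate. It has the constraint $v_P(\lambda s)>0$ on $\{\xi\}$ for each seed, and the constraint
\begin{equation}\label{eq:horn}
v_{P_0}(\lambda_0s)-2\sum_{k=1}^r v_{P_k}(\lambda_ks)>0\qquad(s\in I)
\end{equation}
for each rule.

\begin{lemma}\label{lem:horn}
\begin{enumerate}
\item Every weak solution satisfies $v_P(x)\ge0$ for every fact $P(x)$.
\item If the program terminates at $t$, there are $a,x_*>0$ with the following property. For every $\epsilon>0$ there is a tame solution in which each $v_P$ is less than $\epsilon$ everywhere and equals $-a$ on $[0,x_*]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) follows by induction on the length of a derivation.

For (2), consider the finitely many numbers $s_0=x/\lambda$, where $P(x)$ is a fact and $\lambda$ is $1$ or a multiplier of the program. Choose $0<\nu<1/2$ so small that the intervals $((1-\nu)s_0,(1+\nu)s_0)$ are pairwise disjoint, and each meets the range $I$ of a rule only if $s_0\in I$. Give the $k$th fact in the list the height $9^kh$, where $h>0$ is small enough that all heights are below $1/10$. Writing $h_{P(x)}$ for the height of $P(x)$, set
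\[
v_P(s):=a\Big(-1+\sum_{x:\ P(x)\text{ is a fact}}(1+h_{P(x)})\,\Delta\Big(\frac{s-x}{\nu x}\Big)\Big).
\]
For small $a>0$, chosen independently of $h$, these functions obey the bounds required of a tame solution. They equal $-a$ on a neighborhood of $0$ that does not depend on $h$, they are positive at the seeds, and they are below $\epsilon$ when $h$ is small.

It remains to check \eqref{eq:horn} at $s\in I$. If some $v_{P_k}(\lambda_ks)$ with $k\ge1$ equals $-a$, the left side is at least $a(-1+2-6/10)>0$. Otherwise, by the choice of $\nu$, there is a single $s_0\in I$ with $|s-s_0|<\nu s_0$ for which all premises $P_k(\lambda_ks_0)$ are facts. Then $P_0(\lambda_0s_0)$ is a later fact. Let $h_0,\dots,h_r$ be the heights of these facts and put $\beta=\Delta((s-s_0)/(\nu s_0))$. The left side of \eqref{eq:horn} equals
\[
a(1-\beta)(2r-1)+a\beta\Big(h_0-2\sum_{k=1}^rh_k\Big),
\]
which is positive because $h_k\le h_0/9$ for $1\le k\le r\le4$.
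\end{proof}

\subsection{A program that tests the parameter}
We read $t$ through an irrational rotation. For an integer $p\ge3$ let
\[
J_p:=\{t\in(0,1):\ 2^k3^{-p}\xi\in(1/2,2/3)\text{ for some }k\in\Z\}.
\]
This is a union of at most two rational open intervals, computable from $p$. In the coordinate $\log_2\xi\in\R/\Z$, it is cut out by an open arc of length $\log_2(4/3)<1/2$ starting at $p\log_23$. These starting points are dense, so the sets $J_p\cap J_{p'}$ form a basis for the topology of $(0,1)$.

Fix an enumeration of rational intervals with union $U$. Let $\mathcal{E}$ be the set of pairs $(p,p')$ for which $J_p\cap J_{p'}$ is contained in one of these intervals. Then $\mathcal{E}$ is computably enumerable and
\begin{equation}\label{eq:basis}
U=\bigcup_{(p,p')\in\mathcal{E}}J_p\cap J_{p'}.
\end{equation}

\begin{lemma}\label{lem:program}
There is a program, with a distinguished predicate $C_\vdash$, that terminates at each $t\in U$, and for which $C_\vdash(2^{-\tau}\xi)$ is a fact for all integers $\tau\ge0$ whenever $t\in(0,1)\setminus U$.
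\end{lemma}

\begin{proof}
Take a deterministic Turing machine with tape cells $1,2,\dots$ that starts at cell $1$ of a blank tape, runs forever, and enumerates $\mathcal{E}$ as follows. It can mark cells, and it has a special \emph{display} state. Whenever it is in that state, the set of marked cells is $\{p,p'\}$ for some $(p,p')\in\mathcal{E}$. Every pair in $\mathcal{E}$ is displayed at some time.

Record the configuration at time $\tau$ as a word $w_\tau(0)\cdots w_\tau(\tau+3)$, called \emph{row $\tau$}. Its first and last symbols are end markers $\vdash$ and $\dashv$. Every other symbol gives the contents of a cell, together with the state if the head is there. Row $0$ has four symbols. The head is at position at most $\tau+1$, so $w_{\tau+1}(\tau+3)$ is the blank $\square$, and there is a local rule $g$ with
\[
w_{\tau+1}(p)=g\big(w_\tau(p-1),w_\tau(p),w_\tau(p+1)\big)\qquad(1\le p\le\tau+2).
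\]
Call a symbol \emph{busy} if it carries the head in a state other than the display state.

Place the site in row $\tau$ and column $p$ at the point $2^{-\tau}3^{-p}\xi$. Distinct pairs $(\tau,p)\in\Z^2$ give distinct points. The program has a predicate $C_a$ for each symbol $a$, and three further predicates $A,Q,P$. Its four seeds spell out row $0$. In the rules below, $a,b,b',d$ range over all symbols and $s$ ranges over $[0,1]$, unless stated otherwise.
\begin{enumerate}
\item[(R1)] $C_a(s),\,C_b(s/3),\,C_{b'}(s/9),\,C_d(s/2)\Rightarrow C_{g(a,b,b')}(s/6)$.
\item[(R2)] $C_\dashv(s/3),\,C_d(s/2)\Rightarrow C_\square(s/6)$;\quad $C_\dashv(s/3),\,C_d(s/2)\Rightarrow C_\dashv(s/18)$.
\item[(R3)] $C_\dashv(s)\Rightarrow A(s)$;\quad $A(s/2)\Rightarrow A(s)$.
\item[(R4)] $A(s)\Rightarrow Q(s)$ for $s\in[2/3,1]$;\quad $Q(s),\,A(s/2)\Rightarrow Q(s/2)$;\\ $Q(s),\,C_a(s/2)\Rightarrow Q(s/2)$.
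\item[(R5)] $C_a(s)\Rightarrow P(s)$ for busy $a$;\quad $C_a(s),\,Q(s)\Rightarrow P(s)$ for marked $a$;\\ $P(s/3),\,C_a(s)\Rightarrow P(s)$.
\item[(R6)] $C_\vdash(s),\,P(s)\Rightarrow C_\vdash(s/2)$.
\end{enumerate}

Given row $\tau$ and the left marker of row $\tau+1$, rules (R1) and (R2) derive exactly the rest of row $\tau+1$, from left to right. Without that marker they derive nothing in row $\tau+1$, because of the premise $C_d(s/2)$.

Each column $p\ge3$ contains the symbol $\dashv$ once, in row $p-3$. Starting there, (R3) derives $A$ at successively doubled positions, the last of which lies in $(1/2,1]$. This last position lies in $[2/3,1]$ exactly when $t\notin J_p$. In that case (R4) derives $Q$ at every site of column $p$ that carries an $A$-fact or a $C$-fact. Otherwise it derives nothing in that column.

By (R5) and (R6), then, a derived row is followed by the next one exactly when it contains a busy symbol, or a marked cell $p\ge3$ with $t\notin J_p$. So the derivation stops at a row exactly when that row displays a pair with $t\in J_p\cap J_{p'}$. By \eqref{eq:basis}, all rows are derived if $t\notin U$, and there are finitely many facts if $t\in U$.

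In the latter case, list the facts in the following order, for $\tau=0,1,\dots$ in turn:
\begin{itemize}
\item the $C$-facts of row $\tau$, from left to right;
\item the $A$-facts of column $\tau+3$, by increasing position;
\item the $Q$-facts at those same sites, by decreasing position;
\item the other $Q$-facts of row $\tau$;
\item the $P$-facts of row $\tau$, from right to left.
\end{itemize}
In each of (R1)--(R6) the conclusion comes after the premises.
\end{proof}

\subsection{Detecting an infinite computation}
The system of a program always has the weak solution $0$. We add one unknown which, if the computation is infinite, is forced to have infinitely many linear pieces.

\begin{proof}[Proof of Proposition~\ref{prop:system}]
Take the system of the program in Lemma~\ref{lem:program}, and write $v$ for the unknown of $C_\vdash$. Add an unknown $\varphi$ and the constraints
\begin{align}
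\varphi(s)&>0&&(s=\xi),\label{eq:c1}\\
\varphi(s/2)-\varphi(s)-v(s/2)&>0&&(0\le s\le1),\label{eq:c2}\\
-\varphi(s)-\varphi(3s/4)-s/10&>0&&(0\le s\le1).\label{eq:c3}
\end{align}

Suppose that $t\notin U$ and that there is a weak solution. By Lemma~\ref{lem:horn}(1), $v(2^{-\tau}\xi)\ge0$ for all $\tau\ge0$. So \eqref{eq:c1} and \eqref{eq:c2} give $\varphi(2^{-\tau}\xi)\ge0$ for all $\tau\ge0$. Being PL, $\varphi$ is affine on some interval $[0,s_1]$, and hence is nonnegative on a smaller such interval. This contradicts the weak form of \eqref{eq:c3}.

Now suppose that $t\in U$, and take $a,x_*$ from Lemma~\ref{lem:horn}(2). Choose $M\ge1$ so that $\zeta:=2^{-M}\xi<\min\{a,x_*\}$. Let $d(s)$ be the distance from $s$ to $X:=\{2^{-\tau}\xi:0\le\tau\le M\}$, and put $\eta:=\zeta/40$. Define
\[
\varphi(s):=\eta(2-s)-d(s)\qquad(0\le s\le1),
\]
extended by constants outside $[0,1]$. It obeys the bounds of a tame solution. For the other unknowns use Lemma~\ref{lem:horn}(2) with $\epsilon=\eta\zeta$.

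Constraint \eqref{eq:c1} is clear. For \eqref{eq:c2}, note that
\[
\varphi(s/2)-\varphi(s)=\eta s/2+d(s)-d(s/2).
\]
If $s\ge2\zeta$, then $d(s/2)\le d(s)/2$, so this is at least $\eta\zeta>v(s/2)$. If $s\le2\zeta$, it is at least $-\zeta>-a=v(s/2)$.

For \eqref{eq:c3}, put $D=d(s)+d(3s/4)$, and let $x,x'\in X$ be nearest to $s$ and $3s/4$ respectively. Since $x'/x$ is a power of $2$,
\[
D\ge|3x/4-x'|\ge x/4\ge\zeta/4,\qquad s\le x+D\le5D.
\]
The left side of \eqref{eq:c3} is therefore at least $D-4\eta-s/10\ge D/2-4\eta>0$.
\end{proof}

\section{Line configurations}\label{sec:config}

We now draw a system in the plane. For a line $\Lambda=\{y=b_\Lambda+\mu_\Lambda x\}$, write
\[
\ell_\Lambda(x,y):=y-b_\Lambda-\mu_\Lambda x.
\]
The \emph{shadow} of $\Lambda$ is the horizontal line $y=b_\Lambda$.

\begin{definition}\label{def:config}
A \emph{configuration} is a finite set of rational lines, neither horizontal nor vertical, divided into \emph{beams} and \emph{valleys}, with the following structure.
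\begin{enumerate}
\item The beams are grouped in pairs with a common intercept $b$. Apart from this, all intercepts are distinct.
\item Each valley $V_i$ has a marked rational point $p_i=(x_i,y_i)$, its \emph{junction}. The $x_i$ are distinct and lie in $(0,1/2)$. No shadow and no other valley contains $p_i$. No other point of $\{x=x_i\}$ lies on two of the beams, valleys and shadows.
\item The set $\cL_i$ of beams through $p_i$ has size $r_i\ge1$. Each beam $L$ has an integer $r_L\ge1$ such that $r_L=r_i$ whenever $L\in\cL_i$.
\item Each junction has a rational number $\gamma_i$ and a set $I_i$, which is a compact rational interval or $\{\xi\}$.
\end{enumerate}
A \emph{solution at $t$} assigns a PL function $w_L:\R\to\R$ to each beam, with $w_{L'}=-w_L$ for each pair $\{L,L'\}$, so that for all $i$
\begin{equation}\label{eq:junction}
\sum_{L\in\cL_i}w_L\big((\mu_{V_i}-\mu_L)s\big)+\gamma_is>0\qquad(s\in I_i).
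\end{equation}
A \emph{weak solution} satisfies this with $\ge$ in place of $>$.
\end{definition}

The argument of $w_L$ in \eqref{eq:junction} is the value of $\ell_L$ at the point of $V_i$ with abscissa $x_i+s$.

\begin{lemma}\label{lem:config}
For every system there are a configuration and a constant $K\ge1$ such that, for all $t\in(0,1)$:
\begin{enumerate}
\item if the system has a tame solution, then the configuration has a solution with absolute values and Lipschitz constants at most $K$;
\item if the configuration has a weak solution, then so does the system.
\end{enumerate}
\end{lemma}

\begin{proof}
All choices below are rational.

Step 1. Choose a pair of beams $L_j^+,L_j^-$ for each unknown $v_j$. For each constraint choose a valley $V_i$ with a junction $p_i$, and give it the $\gamma$ and $I$ of that constraint. Make these choices in general position. In particular, no $p_i$ lies on a beam yet, and $b_L-\lambda x_i\ne b_{V_i}$ for all of these beams $L$, all $i$, and all multipliers $\lambda$ of the system.

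Step 2. Treat each term $\varepsilon v_j(\lambda s)$ of each constraint in turn. Let $V_i$ be the valley of the constraint and put $L=L_j^\varepsilon$. For a parameter $\rho\ne0,1$, add the beam $M$ through $p_i$ with $\mu_{V_i}-\mu_M=\lambda/\rho$, and reserve a second intercept $b'$:
\[
b_M=b_{V_i}+\frac{\lambda x_i}{\rho},\qquad
b':=\frac{b_L-\rho b_M}{1-\rho}=\frac{b_L-\lambda x_i-\rho b_{V_i}}{1-\rho}.
\]
Count the lines $y=b_M$ and $y=b'$ as shadows from now on. The intercepts $b_M$ and $b'$ are nonconstant rational functions of $\rho$, as is the height of $M$ over any abscissa other than $x_i$. Only $b'$ has a pole at $\rho=1$. Hence only finitely many $\rho$ make $M$ horizontal or cause a coincidence forbidden by Definition~\ref{def:config}. Avoid these values.

Step 3. For each term in turn, choose a point $p'\in L$ with abscissa in $(0,1/2)$. Add the beam $M'$ through $(0,b_M)$ and $p'$, paired with $M$. Add the valley $V'$ through $(0,b')$ and $p'$, with junction $p'$. Their shadows are already present.

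As $p'$ moves along $L$, the two new lines pivot about distinct points of the $y$-axis that are not on $L$. So for all but finitely many $p'$, they are not horizontal, and they avoid the points where earlier lines meet the verticals through earlier junctions. We may also require the vertical through $p'$ to be new and to contain no crossing of earlier lines. Then $L$ and $M'$ are the only beams through $p'$. This gives a configuration, with $r_M$ the number of terms in the constraint and $r=2$ for all other beams.

By the choice of $b'$ we have $\ell_L-\rho\,\ell_{M'}=(1-\rho)\ell_{V'}$, so $\ell_L=\rho\,\ell_{M'}$ along $V'$. Give $p'$ the coefficient $\gamma=0$, and the interval over which $\ell_L$ runs from $0$ to $\lambda$. Writing $v_j=w_{L_j^+}$, the inequality at $p'$ becomes
\[
\varepsilon v_j(\lambda s)>w_M\big((\mu_{V_i}-\mu_M)s\big)\qquad(0\le s\le1).
\]
Adding the weak forms of these inequalities to the weak inequality at $p_i$ gives the weak form of \eqref{eq:constraint}. This proves (2). For (1), set $w_M(r)=\varepsilon v_j(\rho r)-\epsilon$, where $0<\epsilon<1$ is so small that the inequalities at the $p_i$ remain strict on their compact ranges. The resulting bounds depend only on the numbers $\rho$.
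\end{proof}

\section{The neural network associated to a configuration}\label{sec:network}

\begin{proposition}\label{prop:transfer}
For every configuration with at least one junction and every $K\ge1$, there is a ReLU network $G:\R^3\to\R$ with two hidden layers and rational parameters such that, for all $t\in(0,1)$:
\begin{enumerate}
\item if the configuration has a solution at $t$ with absolute values and Lipschitz constants at most $K$, then $t\in\Sh(G)$;
\item if $t\in\Shae(G)$, then the configuration has a weak solution at $t$.
\end{enumerate}
\end{proposition}

The unknown $w_L$ will be a small perturbation of a ridge function along $L$. The middle of this ridge will meet the decision boundary only in the plane $x=0$, where the perturbations along paired beams must cancel, as in the method of images. The rest of the decision boundary serves to leave a shallow function no other useful freedom.

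\subsection{The decision regions}
Choose a rational $R\ge2$ larger than the abscissa of every crossing of beams, valleys and shadows. Choose a rational point $q$ on $\{x=R\}$ above all of these lines. Through $q$ draw two \emph{gauge lines} $Z_1,Z_2$, with rational slopes $0<\mu_1<\mu_2$ larger than all other slopes. We take the slopes generic, so that the intercepts are new, the gauge lines and their shadows create no crossing on any $\{x=x_i\}$, and $q$ is the only crossing on $\{x=R\}$. The gauge lines meet no beam in $\{x\ge R\}$.

Let $n_b$ be the number of beams and put
\[
H:=8\Big(11n_b+10\sum_i(1+r_i)+5\Big).
\]
Let $\delta>0$ be a sufficiently small rational number. How small it must be, and all implied constants below, depend only on the data chosen so far and on $K$. They do not depend on $t$ or on a solution.

The \emph{slab} of a beam, valley, gauge line or shadow $\Lambda$ is $\{|\ell_\Lambda|\le\delta\}$. The \emph{core} of a beam $L$ is $\{|\ell_L|\le\delta/2\}$. Two slabs meet only within $O(\delta)$ of a crossing of their lines. We identify a subset of the $(x,y)$-plane with its preimage in $\R^3$. Define
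\begin{align*}
S(x,y)&:=10\sum_{L}\theta(\ell_L/\delta)-10\sum_i(1+r_i)\Delta(\ell_{V_i}/\delta^2)-\frac H2\sum_{k=1}^2\Delta(\ell_{Z_k}/\delta),\\
e_{L,t}(r)&:=\min\{t/r_L,\ \theta(2r/\delta)\},\\
T(x,z)&:=c(x)+c(z)-c(x+z),
\end{align*}
where $L$ ranges over the beams. Then $|T|\le3$ and $T(0,z)=0$. Moreover,
\begin{equation}\label{eq:T}
\begin{gathered}
T\ge0\ \text{ if }0\le x\le1,\qquad T=0\ \text{ if }x,z\in[0,\tfrac12],\\
T=z\ \text{ if }x\ge1\text{ and }0\le z\le1.
\end{gathered}
\end{equation}
For $x\le R$ let
\[
\chi_t(x):=\min\Big\{H,\ \min_i\big(10+\gamma_i(x-x_i)+\delta^{-2}\dist(x,x_i+\delta^3I_i)\big)\Big\}.
\]
This equals $H$ except on intervals of length $O(\delta^2)$ about the $x_i$, which we call \emph{gaps}, and it is at least $9$. Let $\chi_t$ decrease linearly from $H$ to $0$ on the \emph{ramp} $[R,R']$, where $R':=R+2\delta/(\mu_2-\mu_1)$, and let it vanish for $x\ge R'$. Finally, put
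\begin{align*}
\Psi_t&:=\chi_t(x)-t+S(x,y)-S(0,y)-\sum_Le_{L,t}(y-b_L)+2T(x,z),\\
\omega&:=\sum_i\sigma\big(3-(|x-x_i|+|y-y_i|)/\delta\big),\\
\Phi_t&:=\min\{x,\ \Psi_t+\omega\}.
\end{align*}
The terms $S(0,y)$ and $e_{L,t}(y-b_L)$ are supported in the slabs of shadows.

For $t\notin(0,1)$, use the same formulas, but replace $t$ by the nearest point of $[0,1]$ inside $\chi_t$ and $e_{L,t}$. Then $\Psi_t+\omega$ is a rational PL function of $(x,y,z,t)$. Its slope in $t$ is at most $-1/2$, because $e_{L,t}$ is nondecreasing in $t$ and $|\partial_t\chi_t|\le\delta/2$. So for a sufficiently small rational $\kappa>0$, the function
\[
\Theta(x,y,z,t):=\Phi_t(x-\kappa t,y,z)
\]
is strictly decreasing in $t$. Let $G$ be the network given by Lemma~\ref{lem:implicit}.

Translations preserve shallowness. Hence $t\in\Sh(G)$ if and only if some shallow function has the sign of $\Phi_t$ everywhere, and $t\in\Shae(G)$ if and only if one has that sign almost everywhere. From now on $t\in(0,1)$.

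Let $W_i$ be the intersection of the $i$th gap with $\{|\ell_{V_i}|\le\delta^2\}$. In the plane it lies within $O(\delta^2)$ of $p_i$. Only the slabs of $V_i$ and of the beams in $\cL_i$ meet it, and $|\ell_L|\le\delta/4$ on it for $L\in\cL_i$. Therefore, on $W_i$,
\begin{equation}\label{eq:W}
\Psi_t+t=\gamma_i(x-x_i)+\delta^{-2}\big(\dist(x,x_i+\delta^3I_i)+10(1+r_i)|\ell_{V_i}|\big)+2T.
\end{equation}

\begin{lemma}\label{lem:positive}
\begin{enumerate}
\item $\sgn\Phi_t=\sgn x$ on $\{x\le\delta^3\}$.
\item $\Phi_t>0$ on each $W_i$.
\item $\Psi_t\ge3$ at every point that lies in a core or in the support of $\omega$, but in no $W_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apart from $\chi_t$ and the terms of the gauge lines and their shadows, the terms of $\Psi_t$ have total absolute value at most $H/4$. The gauge terms have total absolute value at most $H/2$, except within $O(\delta)$ of $q$. So $\Psi_t\ge H/4$ on $\{x\le R\}$, outside the gaps and this neighborhood of $q$. This proves (1), and proves (3) for points with $x\le R$ outside the gaps.

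Consider a point as in (3) that lies in a gap. By Definition~\ref{def:config}(2), the terms of all valleys, shadows and gauge lines vanish there. Since $T\ge0$, we get $\Psi_t\ge9-1$. At a point of a core with $x\ge R$, the only other slabs present are shadows of gauge lines, whose terms are nonnegative. There $\Psi_t\ge10-1-6=3$.

For (2), equations \eqref{eq:T} and \eqref{eq:W} give $\Psi_t>-2$ on $W_i$, while $\omega\ge2$ there.
\end{proof}

\subsection{From solutions to shallow networks}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}(1)]
Let $(w_L)$ be a solution with the stated bounds. Let $\widehat w_L(r)$ be the function $\delta^3w_L(r/\delta^3)$, truncated to lie between $\pm\sigma(\delta/2-|r|)$. It is $K$-Lipschitz, has absolute value at most $K\delta^3$, and is unaffected by the truncation for $|r|\le\delta/4$. Set
\[
u(x,y):=\sum_L\big(e_{L,t}(\ell_L)+\widehat w_L(\ell_L)\big),\qquad
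f:=\Psi_t+u-(H-t)\big(1-c(x/\delta^3)\big).
\]
Every term is a PL function of one affine function, so $f$ is shallow. The function $u$ is supported in the cores and satisfies $-1\le u\le n_b+1$. We show that $\sgn f=\sgn\Phi_t$.

Case 1: $x\le\delta^3$. The terms $\widehat w_L$ of paired beams cancel on $\{x=0\}$, so $u(0,y)=\sum_Le_{L,t}(y-b_L)$. With $E=S+u$, this gives
\[
f=(H-t)\,c(x/\delta^3)+\big[E(x,y)-E(0,y)+2T(x,z)\big].
\]
The bracket is $O(\delta^{-2}|x|)$, and its absolute value is at most $3H/4$ by the choice of $H$. So $\sgn f=\sgn x$, and Lemma~\ref{lem:positive}(1) applies.

Case 2: $x>\delta^3$, and the point lies in no $W_i$. Here $f=\Psi_t+u$, and $\Phi_t$ has the sign of $\Psi_t+\omega$. Either $u=\omega=0$, or both functions are positive by Lemma~\ref{lem:positive}(3).

Case 3: the point $(x,y,z)$ lies in $W_i$. The $r_i$ nonzero terms $e_{L,t}(\ell_L)$ add up to $t$. By \eqref{eq:T} and \eqref{eq:W}, we have $f\ge g(x,y)+\delta^{-2}d$, where
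\[
g(x,y):=\gamma_i(x-x_i)+\sum_{L\in\cL_i}\widehat w_L(\ell_L),\qquad d:=\dist(x,x_i+\delta^3I_i)+|\ell_{V_i}|.
\]
Within $O(d)$ of $(x,y)$ there is a point of $V_i$ with abscissa $x_i+\delta^3s$, where $s\in I_i$. At that point $g$ equals $\delta^3$ times the left side of \eqref{eq:junction}, so it is positive. The Lipschitz constant of $g$ is $O(1)$. Hence $f>(\delta^{-2}-O(1))\,d\ge0$, in agreement with Lemma~\ref{lem:positive}(2).
\end{proof}

\subsection{From shallow networks to weak solutions}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}(2)]
Let $f$ be shallow, with $\sgn f=\sgn\Phi_t$ almost everywhere. Let $f_0$ and $\Psi^0$ be the restrictions of $f$ and $\Psi_t$ to the plane $z=t/2$. We can write
\[
\Psi^0=\psi(x)+\sum_\Lambda g_\Lambda(\ell_\Lambda),
\]
where $\Lambda$ ranges over the beams, valleys, gauge lines and shadows, and each $g_\Lambda$ is supported in $[-\delta,\delta]$. By \eqref{eq:T}, $\psi=\chi_t-t$ on $[0,1/2]$ and $\psi=\chi_t$ on $[1,\infty)$. For $x\ge1$, the function $\omega$ vanishes and $\Psi_t$ is strictly increasing in $z$ near $z=t/2$. So Lemma~\ref{lem:basic}(2) gives
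\begin{equation}\label{eq:zero}
f_0(x,y)=0\quad\text{whenever }x\ge1\text{ and }\Psi^0(x,y)=0.
\end{equation}

Step 1: $f_0$ has the same form as $\Psi^0$. By \eqref{eq:zero}, $f_0$ vanishes on the part of $\{x>R'\}$ outside the slabs. A nonvertical line avoids this open set only if it is contained in a slab. Applying Lemma~\ref{lem:basic}(1) to $f_0$ and grouping its creases, we get
\[
f_0=\widetilde\psi(x)+ay+\sum_\Lambda\widetilde g_\Lambda(\ell_\Lambda),
\]
where each $\widetilde g_\Lambda$ is PL, zero on $(-\infty,-\delta]$, and affine on $[\delta,\infty)$. Taking $x>R'$ and $y$ very negative shows that $a=0$ and that $\widetilde\psi=0$ on $[R',\infty)$. A vertical line far to the right meets the slabs in disjoint intervals, between which $f_0=0$. Moving up this line shows, one slab at a time, that every $\widetilde g_\Lambda$ is supported in $[-\delta,\delta]$.

Step 2: the ramp is determined up to scale. Consider the open parallelogram
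\[
\{0<\ell_{Z_1}<\delta,\ -\delta<\ell_{Z_2}<0\}.
\]
Since $\ell_{Z_1}-\ell_{Z_2}=(\mu_2-\mu_1)(x-R)$, it projects onto $(R,R')$, and the two gauge terms add up to $-\psi(x)$ on it. No other slab meets it, so $\Psi^0=0$ there, and $f_0=0$ there by \eqref{eq:zero}. Thus $f_0$ has no vertical crease over $(R,R')$. As $\widetilde\psi(R')=0$, we have $\widetilde\psi=\alpha\psi$ on the ramp for some $\alpha\in\R$. Lemma~\ref{lem:basic}(2), applied at a point over the ramp outside all slabs, shows that $\alpha\ge0$.

Step 3: if $\Lambda$ is a valley or the shadow of a beam, then $\widetilde g_\Lambda=\alpha g_\Lambda$. Indeed, $-H<g_\Lambda\le0$, and over the ramp the slab of $\Lambda$ meets no other slab. Given $|r|\le\delta$, take the point over the ramp with $\ell_\Lambda=r$ and $\psi(x)=-g_\Lambda(r)$. There \eqref{eq:zero} gives $\widetilde g_\Lambda(r)=-\alpha\psi(x)=\alpha g_\Lambda(r)$.

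Step 4: $\alpha>0$. Let $\Lambda$ be the shadow of a pair $\{L,L'\}$. Then
\begin{equation}\label{eq:shadow}
g_\Lambda(r)=-(20+t/r_L+t/r_{L'})\qquad(|r|\le\delta/4).
\end{equation}
So $\Psi^0$ vanishes at a point $p\in\Lambda$ over the interior of the ramp. Near $(p,t/2)$, the function $\Phi_t=\Psi_t$ is affine with nonzero $x$-derivative. If $\alpha=0$, then $f_0$ vanishes near $p$ by Steps 2 and 3. This contradicts Lemma~\ref{lem:basic}(3).

Step 5: $\widetilde\psi(x)=\alpha\psi(x)$ for $x\in x_i+\delta^3I_i$. Here $8<\psi(x)<11$. With $\Lambda$ as in Step 4, $g_\Lambda$ takes every value in $[-20,0]$. Over $x$, the slab of $\Lambda$ meets neither another slab nor the support of $\omega$. By Step 3 and Lemma~\ref{lem:basic}(2), the number $\widetilde\psi(x)+\alpha h$, for $h\in[-20,0]$, is nonnegative when $h>-\psi(x)$ and nonpositive when $h<-\psi(x)$. Let $h$ tend to $-\psi(x)$.

Step 6: the weak solution. For each beam define the PL function
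\[
w_L(s):=\delta^{-3}\big(\alpha^{-1}\widetilde g_L(\delta^3s)-10-t/r_L\big).
\]
By Lemmas~\ref{lem:positive}(1) and~\ref{lem:basic}(2), $f_0$ vanishes on $\{x=0\}$. A point of this line outside the slabs gives $\widetilde\psi(0)=0$. Hence $\widetilde g_L+\widetilde g_{L'}+\widetilde g_\Lambda=0$ for each pair $\{L,L'\}$ with shadow $\Lambda$. By Step 3 and \eqref{eq:shadow}, $w_{L'}(s)=-w_L(s)$ for $|s|\le\delta^{-2}/4$. This range contains every argument occurring in \eqref{eq:junction}, so we may redefine one function in each pair to make the identity hold on all of $\R$.

For $s\in I_i$, consider the point of $V_i$ with abscissa $x_i+\delta^3s$. It lies in $W_i$, so $f_0\ge0$ there by Lemma~\ref{lem:positive}(2). By Steps 3 and 5, the value of $f_0/\alpha$ at this point is
\[
(10+\gamma_i\delta^3s-t)-10(1+r_i)+\sum_{L\in\cL_i}\Big(10+\frac t{r_i}+\delta^3w_L\big((\mu_{V_i}-\mu_L)s\big)\Big).
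\]
This is $\delta^3$ times the left side of \eqref{eq:junction}. So $(w_L)$ is a weak solution.
\end{proof}

\section{Shallow thresholds and applications}\label{sec:apps}

\begin{thmuniversal}
Let $n\ge3$ and let $U\subseteq(0,1)$ be effectively open. There is a ReLU neural network $G:\R^n\to\R$ with two hidden layers and rational parameters such that $\Sh(G)\cap(0,1)=\Shae(G)\cap(0,1)=U$.
\end{thmuniversal}

\begin{proof}
For $n=3$, apply Proposition~\ref{prop:system}, Lemma~\ref{lem:config} and Proposition~\ref{prop:transfer} in turn. The resulting network satisfies
\[
U\subseteq\Sh(G)\cap(0,1)\subseteq\Shae(G)\cap(0,1)\subseteq U.
\]
For $n>3$, precompose $G$ with the projection $\R^n\to\R^3$. A shallow function with the correct signs on $\R^3$ pulls back to one on $\R^n$. Conversely, suppose a shallow function has the correct sign almost everywhere on $\R^n$. By Fubini's theorem, its restriction to some translate of $\R^3$ has the correct sign almost everywhere.
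\end{proof}

\begin{thmconverse}
For every ReLU neural network $G$ with rational parameters, each of $\Sh(G)$ and $\Shae(G)$ is the union of an effectively open set and a set of algebraic numbers.
\end{thmconverse}

\begin{proof}
The condition $\wid_G(t)\le m$ is a first-order formula over the ordered field $\R$, with rational coefficients, computable from $m$. By effective quantifier elimination \cite{BPR}, the set
\[
\Sh_m(G):=\{t:\wid_G(t)\le m\}
\]
is a finite union of algebraic points and open intervals with algebraic or infinite endpoints, and these can be computed from $m$. The union of the intervals over all $m$ is effectively open. The same argument applies to $\Shae(G)$, since a semialgebraic set is null exactly when its interior is empty, which is again a first-order condition.
\end{proof}

\subsection{A transition at Chaitin's constant}
We use two standard properties of $\Omega$ \cite{Chaitin,DH}. It is the limit of a computable increasing sequence of rationals. It is also Martin-L\"of random: it lies in only finitely many members of any computable sequence of intervals with summable lengths. In particular, $\Omega$ is not computable.

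\begin{thmomega}
There is a ReLU neural network $G:\R^3\to\R$ with two hidden layers and rational parameters that has the following properties.
\begin{enumerate}
\item A threshold $t\in(0,1)$ is shallow if and only if $t<\Omega$. All thresholds near $\Omega$ are transversal.
\item No algorithm decides whether a rational transversal threshold is shallow. No computable function $\mathbb{Q}\to\mathbb{N}$ bounds $\wid_G$ on the rational shallow thresholds.
\item If $\epsilon_m$ is a computable nonincreasing sequence of positive rationals tending to $0$, then for all large $m$ the set $\{t\in(0,1): m<\wid_G(t)<\infty\}$ has Lebesgue measure greater than $\epsilon_m$.
\end{enumerate}
\end{thmomega}

\begin{proof}
Apply Theorem~\ref{thm:universal} to the effectively open set $U=(0,\Omega)$. By \cite[Sec.~5]{GL}, the nontransversal thresholds are the values of $G$ on those cells of its canonical polyhedral complex on which it is constant. There are finitely many of them, and they are rational. This proves (1).

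An algorithm as in (2) would decide whether $t<\Omega$ for all but finitely many rationals $t\in(0,1)$, and so would compute $\Omega$. A computable bound on the width would yield such an algorithm, because membership of a rational number in $\Sh_m(G)$ is decidable, uniformly in $m$.

For (3), let $a_m$ be the measure of $\Sh_m(G)\cap(0,1)$. By the proof of Theorem~\ref{thm:converse}, this is a computable nondecreasing sequence of algebraic numbers. The measure in (3) is $\Omega-a_m$. Let $m_k$ be the least $m$ with $\epsilon_m\le2^{-k}$. If $\Omega-a_m\le\epsilon_m$ and $m_k\le m<m_{k+1}$, then
\[
\Omega\in[a_{m_{k+1}},\ a_{m_{k+1}}+2^{-k}].
\]
These intervals form a computable sequence with summable lengths. So this happens for only finitely many $k$, and hence for only finitely many $m$.
\end{proof}

\begin{remark}
By (1) and \cite[Thm.~1]{GLM}, the homotopy types of $\{G\le t\}$ and $\{G\ge t\}$ do not change as $t$ crosses $\Omega$. The number of hidden layers needed to produce the decision regions nevertheless changes there from one to two.
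\end{remark}

\end{document}
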